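# The Price of Removing Shortcuts: A Sharp Data Threshold for Outcome and Process Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that prefers simple models can earn full training reward with a shortcut that fails under distribution shift. Two remedies are commonly proposed: better-chosen data, and rewards for intermediate steps. We determine how much data either remedy needs. A network is trained on $m$ skills drawn from an arbitrary finite family, and a curator who knows every skill picks the examples. We prove that $(N^*+o(1))m$ examples are necessary and sufficient for almost all skills to be correct on all inputs. The constant $N^*$ is the value of an explicit linear program. It is the same for minimum-norm ternary networks, for Gaussian networks conditioned on full reward, and for shortest programs. Up to a factor proportional to the description length of a skill, $N^*$ equals the number of black-box experiments needed to discover that skill. For an $n$-step matching task, the threshold is within one of $2^{n-1}$ under outcome rewards and within one of $n/2$ under process rewards, although a single example identifies each skill.

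## 1 Introduction

Language models trained on final-answer rewards often score well on familiar problems and fail on small variations of them. Chen et al. (2026) attribute this to compression: training behaves like an Information Bottleneck (IB) and discards the causal mechanism whenever a cheaper feature earns the same reward. They propose two cures, wider semantic coverage and Process Reward Models (PRMs).

Their account assumes that a cheap shortcut exists and that the training data fails to expose it. This leaves the practical question open. Suppose that we may choose the data freely, including any counterfactual examples we like. Removing one shortcut may only uncover the next. How many examples remove all of them, and how does that number depend on what the reward checks?

We answer this question for a model that learns many skills at once. No shortcut is specified in advance, and the model may implement any function. The resulting criterion is causal: *curated data can remove the shortcuts at polynomial cost exactly when an experimenter could discover the mechanism by polynomially many interventions on its input.* Here "polynomial" refers to the description length of a skill.

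Our contributions are as follows:

- **The Shortcut Threshold Theorem.** For every distribution of skills we identify a constant $N^*$. Above $N^*$ examples per skill, one curation rule drives the worst-case out-of-distribution (OOD) risk to zero for all the learners we study. Below $N^*$, no curation rule does so for any of them.
- **The Intervention Bound.** If identifying a skill from a family $\mathcal H$ takes $Q$ adaptive queries on average, then $N^*\le Q\le 8(1+\ln|\mathcal H|)N^*$. The factor is optimal up to $O(\ln\ln|\mathcal H|)$. We also bound the fraction of skills learned at every smaller budget.
- **An Exact Law for Process Supervision.** Checking every step makes $N^*$ polynomial for every distribution of programs with bounded fan-in. For a matching task we compute $N^*$ to within one example for every placement of the checks.

## 2 Related Work

### 2.1 Shortcuts and Compression

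Simplicity bias is a standard explanation of generalization (Valle-Pérez et al., 2019) and of shortcut learning (Marty et al., 2026). Mușat (2026) relates minimum weight norm to Kolmogorov complexity. The closest result to ours is by Guo and Li (2026). Building on the theory of Bloom filters (Bloom, 1970), they show that space-optimal storage of random facts produces false positives. They study one task with a fixed distribution of queries. We treat every finite task family and optimize over the training data.

Our limit result, Proposition 1, is assembled from standard tools. These are the variational formula for graph entropy (Körner, 1973), the empirical behavior of optimal source codes (Weissman and Ordentlich, 2005), and posterior concentration in hierarchical models (Baxter, 1997).

### 2.2 Exact Learning, Teaching, and Queries

György et al. (2025) identify worst-case OOD generalization with exact learning and prove lower bounds for independently sampled data. Classical teaching theory suggests that curation should escape such bounds. A teacher can need one example where a query learner needs exponentially many (Angluin, 1988; Goldman and Kearns, 1995). We show that this advantage disappears when the learner compresses and is not confined to the true family. Hernández-Orallo and Telle (2018) study the teaching of shortest-program learners.

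We use the classical greedy query strategy (see Hegedűs, 1995). The constraint in our linear program describes fractional cliques in the contradiction graph of Alon et al. (2024). It is also a form of the missing-at-random condition (Rubin, 1976), whose link to likelihood optimality appears in Gill et al. (1997) and van Ommen et al. (2016). To our knowledge, its role as an exact threshold for shortcut learning is new.

### 2.3 Outcome vs. Process Supervision

PRMs can outperform outcome reward models in practice (Lightman et al., 2023). Under coverage assumptions, however, Jia et al. (2025) show that outcome supervision costs at most a polynomial factor in the horizon. For in-distribution prediction, intermediate labels have computational advantages and can save a factor of the chain length in samples (Joshi et al., 2025; Hanneke et al., 2026). Our separation concerns OOD correctness. It is exponential even with unlimited computation and the best possible data.

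## 3 Preliminaries and Problem Formulation

We write $\log$ for the base-2 logarithm. Limits are taken as $m\to\infty$ with the task family fixed, and random $o(1)$ terms vanish in probability.

### 3.1 The Data Generating Process

Fix a finite set $\mathcal X$ of prompts and a finite set $\mathcal Y$ of *verified values*. The verified value of a response is the part that the reward inspects. Under outcome supervision it is the final answer. Under process supervision it is the list of checked steps, including the answer.

A *policy* is a map in $\mathcal G=\mathcal Y^{\mathcal X}$. The *skills* $F_1,\dots,F_m$ are policies drawn independently from a distribution $\mu$ with support $\mathcal H$, where $|\mathcal H|\ge2$. The model receives pairs $(i,x)$, and $G_i\in\mathcal G$ denotes its behavior on skill $i$. It earns reward on $(i,x)$ when $G_i(x)=F_i(x)$.

**Definition 1 (Curation).** A *lesson* $d$ is a partial function from $\mathcal X$ to $\mathcal Y$, with domain size $|d|$. We write $d\subseteq g$ when $g$ agrees with $d$ on its domain.

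- A *curator* sees all the skills and chooses lessons $D_i\subseteq F_i$. It may randomize and may be tailored to the learner. It has *budget* $N$ if $\frac1m\sum_i|D_i|\le N+o(1)$.
- A *design* is a joint law $P$ of $(F,D)$ with $F\sim\mu$ and $D\subseteq F$. A curator is *independent* if the pairs $(F_i,D_i)$ are independent draws from one fixed design.

**Definition 2 (OOD Risk).** The OOD risk is
$$\rho_m=\tfrac1m\,|\{i:G_i\ne F_i\}|.$$
This is the largest error rate over all test distributions that weight the skills equally.

### 3.2 Model and Optimization Bias

The learner always earns full training reward, so $D_i\subseteq G_i$ for all $i$. By a *learner* we mean one that satisfies either of the following assumptions.

**Assumption 1 (Compressing Learner).** Among sequences in $\mathcal G^m$ with full reward, the learner minimizes a cost $\ell_m\ge0$, up to an additive $o(m)$. The cost has two properties.

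- **(C1)** For each $c>0$, at most $2^{cm+o(m)}$ sequences have cost at most $cm$.
- **(C2)** For each power of two $t$ and each strictly positive distribution $\pi$ on $\mathcal G^t$,
$$\ell_m(g)\le\sum_{j\le m/t}\log\frac1{\pi(g^{(j)})}+o(m)$$
uniformly in $g$, where $g^{(j)}$ is the $j$-th block of $t$ consecutive policies.

Kolmogorov complexity has both properties. So does the least squared weight norm of a ternary ReLU network, multiplied by $\log m$ (Appendix A).

**Assumption 2 (Sampling Learner).** The model has random shared weights $\phi$ and i.i.d. skill embeddings $e_i$ independent of $\phi$. Its behavior is $G_i=\Gamma(\phi,e_i)$ for a fixed map $\Gamma$. The learner samples all parameters conditionally on full reward. If $\nu_\phi$ denotes the law of $\Gamma(\phi,e_1)$ given $\phi$, then the prior law of $\nu_\phi$ has full support among distributions on $\mathcal G$.

Sufficiently wide ReLU networks with Gaussian weights qualify (Appendix A). Noisy gradient ascent on reward with weight decay has stationary density proportional to $\exp(\mathrm{reward}/\beta-\|\theta\|^2/2)$. Gaussian conditioning is the limit of this law as the decoding temperature, and then $\beta$, tend to zero.

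### 3.3 The Information Bottleneck Objective

We use the full-reward form of the IB objective (Tishby et al., 1999), with the learned policy as the representation. For any law $P$ of $(F,D)$ with $D\subseteq F$, let
$$R(P)=\min_J I_J(F,D;G),$$
where $J$ ranges over laws of $(F,D,G)$ that extend $P$ and satisfy $D\subseteq G$. We call the minimizers *optimal for* $P$.

For a distribution $\nu$ on $\mathcal G$, write $\nu[d]=\nu\{g:d\subseteq g\}$, and let $\nu(\cdot\mid d)$ be $\nu$ conditioned on this event. Put
$$L_P(\nu)=\mathbb E_P\log\frac1{\nu[D]}.$$

**Lemma 1.**

1. $R(P)=\min_\nu L_P(\nu)$. In every optimal $J$, the law of $G$ given $(F,D)$ is $\nu(\cdot\mid D)$ for a minimizer $\nu$.
2. If $\nu$ is a minimizer, then $\mathbb E_P\big[\nu'[D]/\nu[D]\big]\le1$ for every distribution $\nu'$.
3. For each $\varepsilon>0$ there is a finite set $\mathcal N$ of strictly positive distributions such that $\min_{\nu\in\mathcal N}L_P(\nu)\le R(P)+\varepsilon$ for all $P$. In particular, $R$ is continuous.

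*Proof.* For feasible $J$ and any $\nu$ with $L_P(\nu)<\infty$,
$$\mathbb E\,\mathrm{KL}\big(J(\cdot\mid F,D)\,\|\,\nu\big)=L_P(\nu)+\mathbb E\,\mathrm{KL}\big(J(\cdot\mid F,D)\,\|\,\nu(\cdot\mid D)\big).\tag{1}$$
The left side is at least $I_J(F,D;G)$, with equality when $\nu$ is the law of $G$. That choice of $\nu$ gives $I_J\ge L_P(\nu)$, with equality only if $G\sim\nu(\cdot\mid D)$. Conversely, drawing $G\sim\nu(\cdot\mid D)$ gives $I_J\le L_P(\nu)$. This proves part 1.

For part 2, differentiate $L_P((1-s)\nu+s\nu')$ at $s=0$.

For part 3, compactness gives a finite set $\mathcal N$ of strictly positive distributions such that every $\nu_0$ satisfies $\nu\ge2^{-\varepsilon}\nu_0$ for some $\nu\in\mathcal N$. Thus $R$ is a uniform limit of minima of finitely many linear functions. ∎

## 4 Theoretical Derivations and Proofs

We first show that both kinds of learner are governed by the IB objective. We then derive the threshold, its relation to interventions, and its dependence on the verifier.

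### 4.1 The Bottleneck Limit

Let $J_m$ be the empirical distribution of the triples $(F_i,D_i,G_i)$, and let $P_m$ be its $(F,D)$ marginal.

**Proposition 1.**

(a) For every learner and curator, $I_{J_m}(F;G)\le R(P_m)+o(1)$.

(b) If the curator is independent or the learner is a sampling learner, then $I_{J_m}(F,D;G)\le R(P_m)+o(1)$.

*Proof.* Fix $\varepsilon>0$ and take $\mathcal N$ from Lemma 1.

**Step 1: A cheap model exists.** Consider a compressing learner. Fix $\nu\in\mathcal N$ and a power of two $t$. Let $\mathcal D$ be the set of all lessons and put $a=1+\ln|\mathcal D|$.

Draw codewords $c_1,c_2,\dots$ independently from $\nu^{\otimes t}$. A codeword fits a block $(d_1,\dots,d_t)$ with probability $p=\prod_j\nu[d_j]$. The first $\lceil at/p\rceil$ codewords all fail with probability at most $e^{-at}$. By a union bound over $\mathcal D^t$, some list fits every block within this many codewords. Its length can be taken to be $2^{O(t)}$.

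Give $c_j$ weight proportional to $1/j$, and let $\pi$ be the resulting distribution on $\mathcal G^t$. It is strictly positive, because total functions are lessons. Every block is fitted by a codeword $c$ with $\log(1/\pi(c))\le\log(1/p)+O(\log t)$. Property (C2), applied with the best $\nu\in\mathcal N$ and a large $t$, gives
$$\ell_m(G_1,\dots,G_m)\le m\big(R(P_m)+2\varepsilon\big)+o(m).\tag{2}$$

**Step 2: Cheap models carry little information.** Let $U_i=F_i$ for part (a), and $U_i=(F_i,D_i)$ for an independent curator in part (b). In both cases the $U_i$ are i.i.d.

Fix $g\in\mathcal G^m$ and a joint empirical distribution $J$. At most $2^{mH_J(U\mid G)}$ sequences have empirical distribution $J$ jointly with $g$. Each has probability at most $2^{-mH_J(U)}$, so their total probability is at most $2^{-mI_J(U;G)}$.

By (C1), at most $2^{m(I_J-\varepsilon)+o(m)}$ sequences $g$ have cost at most $m(I_J-2\varepsilon)$. This bound is uniform in $J$, since rounding requires (C1) only at finitely many multiples of $\varepsilon$. There are polynomially many $J$. Hence, with probability tending to one, every $g$ has cost at least $m(I-2\varepsilon)$, where $I$ is its empirical mutual information with $(U_i)$. Together with (2), this proves both claims for compressing learners.

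**Step 3: Sampling learners.** Given $\phi$, the prior probability of full reward is
$$\prod_i\nu_\phi[D_i]=2^{-mL_{P_m}(\nu_\phi)}.$$
For each $\nu\in\mathcal N$, the event $\nu_\phi\ge2^{-\varepsilon}\nu$ has prior probability at least some $c_\varepsilon>0$. The overall prior probability of full reward is therefore at least $c_\varepsilon2^{-m(R(P_m)+2\varepsilon)}$. It follows that $L_{P_m}(\nu_\phi)>R(P_m)+3\varepsilon$ has posterior probability at most $2^{-\varepsilon m}/c_\varepsilon$.

Given $\phi$, the skills and the lessons, the $G_i$ are independent with laws $\nu_\phi(\cdot\mid D_i)$. By Chebyshev's inequality, $J_m$ is within $o(1)$ of the law that draws $(F,D)\sim P_m$ and then $G\sim\nu_\phi(\cdot\mid D)$. By (1), that law has $I(F,D;G)\le L_{P_m}(\nu_\phi)$. Uniform continuity of mutual information gives (b), and hence (a). ∎

In case (b), compactness and the continuity of $R$ give a consequence that we use repeatedly. With budget $N$, the law $J_m$ approaches the set of laws that are optimal for some design with $\mathbb E|D|\le N$. For an independent curator, it approaches the set of laws optimal for that curator's design.

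### 4.2 Theorem 1: The Shortcut Threshold Theorem

The relevant measure of coverage counts how many different skills one policy can pass for.

**Definition 3 (Overlap and Threshold).** For a design $P$, let $p_f(g)=P(D\subseteq g\mid F=f)$. Define
$$\Lambda(P)=\max_{g\in\mathcal G}\sum_{f\in\mathcal H}p_f(g),\qquad N^*=\min\{\mathbb E_P|D|:\Lambda(P)\le1\}.$$

The maximum ranges over all policies, including those outside $\mathcal H$. We always have $\Lambda(P)\ge1$, since $p_f(f)=1$. The minimum is a linear program in the variables $P(d\mid f)$, and $D=F$ is feasible.

A *probe* is any map $\psi:\mathcal G\to\mathcal H$. It tries to recover a skill from the model's complete behavior on that skill.

**Theorem 1 (Sharp Threshold).**

1. If $N>N^*$, there is an independent curator with budget $N$ such that $\rho_m\to0$ in probability for every learner.
2. If $N<N^*$, there is $\delta>0$ with the following property. For every learner, every curator with budget $N$ and every probe $\psi$, with probability tending to one, at least $\delta m$ skills have $\psi(G_i)\neq F_i$. In particular, $\rho_m\ge\delta$ with probability tending to one.

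*Proof.*

**Step 1: Compression is possible exactly when $\Lambda>1$.** Since $\mu[D]\ge\mu(F)$, every design satisfies $R(P)\le L_P(\mu)\le H(\mu)$.

Suppose that $R(P)=H(\mu)$. Then $\mu$ is a minimizer and $\mu[D]=\mu(F)$ almost surely. Lemma 1(2), with $\nu'$ the point mass at $g$, gives $\sum_fp_f(g)\le1$. Thus $\Lambda(P)=1$.

Conversely, suppose that $\Lambda(P)=1$. For every $\nu$, Jensen's inequality gives
$$L_P(\nu)-H(\mu)\ge-\log\mathbb E\frac{\nu[D]}{\mu(F)}=-\log\sum_g\nu(g)\sum_fp_f(g)\ge0.$$
Hence $R(P)=H(\mu)$. By the equality case, every minimizer satisfies
$$\nu[D]=\mu(F)\quad\text{almost surely.}\tag{3}$$

**Step 2: Above the threshold.** Let $P_0$ attain $N^*$, and fix $0<\varepsilon<\min(1,N-N^*)$. Form $P$ by adding one uniformly random prompt to the lesson with probability $\varepsilon$. Enlarging lessons cannot increase $\Lambda$, so (3) holds for $P$.

Let $(f,d)$ be in the support of $P_0$, and let $x$ be any prompt. Under $P$, both $d$ and $d\cup\{(x,f(x))\}$ occur with $F=f$. By (3), they have the same $\nu$-mass. Thus $\nu(\cdot\mid d)$ is concentrated on policies with $g(x)=f(x)$. Since $x$ was arbitrary, $\nu(\cdot\mid d)$ is the point mass at $f$.

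Every optimal law for $P$ therefore has $G=F$. Proposition 1(b) gives $\rho_m\to0$.

**Step 3: Below the threshold.** The designs with $\mathbb E|D|\le N$ form a compact set on which $\Lambda>1$. By Step 1 and continuity, $R\le H(\mu)-\gamma$ on this set for some $\gamma>0$. The law $P_m$ approaches this set, so Proposition 1(a) gives
$$H_{J_m}(F\mid G)\ge\gamma-o(1).$$
If a probe has empirical error $e$, Fano's inequality bounds the left side by $h_2(e)+e\log|\mathcal H|$, where $h_2$ is binary entropy. Choose $\delta>0$ so that this expression is at most $\gamma/2$ on $[0,\delta]$. For the statement about $\rho_m$, take a probe that is the identity on $\mathcal H$. ∎

**Remark 1 (Failure on Fixed Counterfactual Tests).** For skills $f\ne f'$, consider the uniform distribution on prompts where they disagree. No policy has accuracy above $1/2$ for both skills on this test. A policy can therefore exceed $1/2$ on all the tests involving $f$ for at most one $f$, and we may let the probe return that skill. Every probe error then implies accuracy at most $1/2$ on a test from this suite, which is fixed before training.

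**Remark 2 (Unconfounded Curation).** If $\Lambda(P)=1$, each lesson $d$ that occurs belongs to one skill $f$. Put $w(d)=P(d\mid f)$. The constraint says that $\sum_{d\subseteq g}w(d)\le1$ for every $g$. The rule "show $d$ with probability $w(d)$" can thus be run on any policy, showing the whole policy with the remaining probability. Its choices do not depend on the values it leaves unseen. This is the missing-at-random condition.

### 4.3 Theorem 2: The Intervention Bound

An experimenter knows $\mu$ but not $F$. It may choose prompts $x$ adaptively and observe $F(x)$. Let $Q$ be the least expected number of queries needed to determine $F$. Let $\alpha(q)$ be the largest probability of naming $F$ correctly after at most $q$ queries. Put $\lambda=\ln(1/\min_{f\in\mathcal H}\mu(f))$, which equals $\ln|\mathcal H|$ for uniform $\mu$.

**Theorem 2 (Curation and Intervention).**

1. $N^*\le Q\le8(1+\ln|\mathcal H|)\,N^*$.
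2. Suppose that the curator is independent or the learner is a sampling learner. With budget $N$, for every $q>0$ and every probe $\psi$,
$$\frac{|\{i:\psi(G_i)=F_i\}|}{m}\le\alpha(q)+3\left(\frac{(N+1)\lambda}{q}\right)^{1/3}+o(1).$$
In particular, this bounds $1-\rho_m$.
3. If $N>q$, some independent curator with budget $N$ achieves $1-\rho_m\ge\alpha(q)-o(1)$ for every learner.

*Proof.* We build shortcuts by merging skills. Fix an order on $\mathcal H$. For a default policy $h$ and a set $B\subseteq\mathcal H$, define $\mathrm{merge}_h(B)$ as follows. At $x$, it takes the value of the first member of $B$ that differs from $h$ there. If there is none, it takes the value $h(x)$. This policy has the following property.

> **(M)** If $d\subseteq f\in B$, and all other members of $B$ agree with $h$ on the domain of $d$, then $d\subseteq\mathrm{merge}_h(B)$.

**Step 1: Experiments give lessons.** Take an optimal deterministic strategy, and let $D$ be its transcript on $F$. Transcripts of distinct skills contradict each other at the first query where they diverge. No policy fits two of them, so $\Lambda=1$ and $N^*\le Q$.

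**Step 2: Small lessons imply an informative query.** Let $P$ attain $N^*$, and put $n_f=\mathbb E[|D|\mid F=f]$. No lesson used for $f$ is fitted by another skill $f'$, because $p_{f'}(f')=1$ already exhausts the constraint. In particular, $n_f\ge1$, and $f$ has an identifying lesson of size at most $n_f$.

Let $\mathcal H_j=\{f:n_f\le2^j\}$, and take $V\subseteq\mathcal H_j$ of size $v\ge2$. Let $h(x)$ be a most common value at $x$ among the members of $V$. Let $a$ be the largest number of members that differ from $h$ at any one prompt.

Choose distinct $f,f'\in V$ uniformly, and put $g=\mathrm{merge}_h(\{f,f'\})$. We have $p_f(g)+p_{f'}(g)\le1$, so symmetry gives $\mathbb E\,p_f(g)\le1/2$. By (M) and a union bound over the lesson of $f$,
$$\frac12\le\mathbb E[1-p_f(g)]\le\frac{2^ja}{v-1}.$$
Querying a prompt that attains $a$ leaves at most $v-a$ candidates, whatever the answer. It therefore multiplies $v-1$ by at most $1-2^{-j-1}$.

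**Step 3: Lessons give experiments.** Run stages $j=0,1,\dots$. Stage $j$ starts from $\mathcal H_j$ and repeats the query of Step 2 until at most one candidate remains. This takes at most $1+2^{j+1}\ln|\mathcal H|$ queries. If a candidate remains, the stage queries its identifying lesson and stops if all answers match.

The stage costs at most $2^{j+1}(1+\ln|\mathcal H|)$. Skill $f$ is found by stage $\lceil\log n_f\rceil$, at total cost at most $8n_f(1+\ln|\mathcal H|)$. Averaging over $\mu$ proves part 1.

**Step 4: Skills that resist experiments can be merged.** For part 2, put $\tau=q/\lambda$. We may assume $\tau>1$, since the bound is otherwise trivial.

Consider the following strategy. Given the current candidate set $V$, let $h_V(x)$ be a value of largest $\mu$-weight in $V$. If some $x$ satisfies
$$\mu\{f\in V:f(x)\ne h_V(x)\}>\mu(V)/\tau,$$
query it. Otherwise stop and guess $h_V$. Each query multiplies $\mu(V)$ by at most $1-1/\tau$, so there are at most $\tau\lambda=q$ queries.

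The final sets $V$ partition $\mathcal H$. Call $f\in V$ *hard* if $f\ne h_V$. The skill $F$ is hard with probability at least $1-\alpha(q)$. A hard $f$ differs from $h_V$ somewhere, so $\mu(f)\le\mu(V)/\tau$.

Fix $s>0$ and put $b=\lceil\tau/(2s)\rceil$. Define $\nu'$ by choosing a final set $V$ with probability $\mu(V)$, drawing $b$ independent skills from $\mu(\cdot\mid V)$, and merging them with default $h_V$.

Let $f$ be hard, and let $d\subseteq f$ satisfy $|d|+1\le s$. A draw from the set containing $f$ equals $f$, or differs from $h_V$ on the domain of $d$, with probability at most $s/\tau$. By (M), the merge fits $d$ whenever one draw equals $f$ and all other draws avoid both events. These $b$ possibilities are disjoint, so
$$\nu'[d]\ge b\,\mu(f)\left(1-\frac{(b-1)s}{\tau}\right)\ge\frac{\tau}{4s}\,\mu(f).\tag{4}$$

**Step 5: Merged skills are lost.** Take any design with $\mathbb E|D|\le N$ and any optimal law, with minimizer $\nu$. Put $w(f)=\nu(\psi^{-1}(f))$. By Lemma 1(1),
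$$\Pr[\psi(G)=F\mid F,D]\le\min\left(1,\frac{w(F)}{\nu[D]}\right)\le\sqrt{\frac{w(F)}{\nu[D]}}.$$
Let $E$ be the event that $F$ is hard and $|D|+1\le s$. By Cauchy–Schwarz,
$$\Pr[\psi(G)=F,\ E]\le\left(\mathbb E\frac{w(F)}{\mu(F)}\right)^{1/2}\left(\mathbb E\frac{\mathbf 1_E\,\mu(F)}{\nu[D]}\right)^{1/2}\le2\sqrt{s/\tau}.$$
Here the first expectation equals one, and the second is at most $4s/\tau$ by (4) and Lemma 1(2).

Markov's inequality gives $\Pr[E^c]\le\alpha(q)+(N+1)/s$. Take $s=(N+1)^{2/3}\tau^{1/3}$ and apply Proposition 1(b). This proves part 2.

**Step 6: Attainability.** Take a deterministic strategy attaining $\alpha(q)$, and let $S$ be the set of skills that it names correctly. Give each skill in $S$ its transcript, with a random prompt added with small probability. Give every other skill the empty lesson, which contributes zero to $L_P$. The transcripts in $S$ contradict one another. Steps 1 and 2 of Theorem 1, applied to $\mu(\cdot\mid S)$, show that every optimal law has $G=F$ whenever $F\in S$. Proposition 1(b) proves part 3. ∎

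Appendix B shows that the factor $\ln|\mathcal H|$ in part 1 is nearly optimal.

### 4.4 Theorem 3: The Value of Process Supervision

A *program* reads a prompt in $\Sigma^n$ and produces $T$ steps in $\Sigma$, the last of which is the answer. It has *fan-in* $\kappa$ if each step is a function of at most $\kappa$ input symbols or earlier steps. Both the wiring and the functions may depend on the skill.

The *matching task* checks $n$ conditions in turn. A skill is a uniformly random $w\in\{0,1\}^n$, and its steps are
$$z_0=1,\qquad z_t=z_{t-1}\wedge[x_t=w_t]\quad(1\le t\le n).$$

**Theorem 3 (Verification Granularity).**

1. For every distribution on programs of fan-in $\kappa$, checking every step gives $N^*\le(|\Sigma|(n+T))^{2\kappa}$.
2. In the matching task, suppose that the verifier checks steps $t_1<\dots<t_B=n$. Put $t_0=0$ and $r_j=t_j-t_{j-1}$. Then
$$\sum_{j=1}^B\frac{2^{r_j}-1}{2}\ \le\ N^*\ \le\ 1+\sum_{j=1}^B\frac{2^{r_j}-1}{2}.$$
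3. In the matching task with outcome rewards alone, every learner and every curator with budget $N>0$ satisfy
$$\rho_m\ge1-\frac{\log(N+1)+3}{n}-o(1).$$

*Proof.*

**Step 1: Checked programs can be discovered.** We bound $Q$. Suppose that the first $t-1$ steps are known as functions of the prompt. Consider each $2\kappa$-tuple of positions among the inputs and these steps, and each pattern of values that it can take. Query one prompt producing that pattern, unless this was done for an earlier step.

Two candidate rules for step $t$ read at most $2\kappa$ positions together. If they agree on the queried prompts, they agree everywhere. Step $t$ is therefore determined. Over all steps, there are at most $(|\Sigma|(n+T))^{2\kappa}$ pairs of a tuple and a pattern. Theorem 2 gives part 1.

**Step 2: Upper bound for matching.** The checks split $w$ into $B$ blocks. The verified value is equivalent to the number $f_w(x)$ of leading blocks on which $x$ and $w$ agree.

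Start with the all-zero guess. After each query, advance the first incorrect block to its next value. Block $j$ is advanced $(2^{r_j}-1)/2$ times on average, and one last query confirms the guess. The upper bound follows from $N^*\le Q$.

**Step 3: Lower bound for matching.** Take a design with $\Lambda=1$ and fix $j$. Draw $w$ uniformly, and obtain $w'$ by changing block $j$ to a uniformly random different value. Let $g=\max(f_w,f_{w'})$. Since the pair is symmetric and $\Lambda=1$, the policy $g$ fails the lesson of $w$ with probability at least $1/2$.

We have $g(x)\ne f_w(x)$ only if $x$ agrees with $w'$ on the first $j$ blocks. Such a prompt has $f_w(x)=j-1$. Given $w$ and its lesson, each prompt labeled $j-1$ causes a failure with probability $1/(2^{r_j}-1)$. The expected number of prompts with this label is therefore at least $(2^{r_j}-1)/2$. Summing over $j$ proves part 2.

**Step 4: Collapse under outcome rewards.** Let $\nu$ answer 1 on each prompt independently with probability $1/(N+1)$, as in a Bloom filter. A lesson contains at most one positive example, so
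$$\log\frac1{\nu[d]}\le\log(N+1)+|d|\log(1+1/N).$$
Hence $R(P_m)\le\log(N+1)+\log e+o(1)$. Fano's inequality gives $I_{J_m}(F;G)\ge(1-\rho_m)n-1-o(1)$. Proposition 1(a) now proves part 3. ∎

**Remark 3 (Verifiers Built from Outcomes).** Suppose that a verifier computes its step labels from at most $t$ black-box queries to the final-answer function. Then $Q_{\rm out}\le t\,Q_{\rm proc}$, and Theorem 2 gives
$$N^*_{\rm out}\le8t(1+\ln|\mathcal H|)\,N^*_{\rm proc}.$$
An exponential gain thus requires information that polynomially many outcome queries cannot supply.

## 5 Worked Example and Discussion

The table evaluates Theorem 3 for $n=64$. The entries are computed from the lower bound in part 2, which is within one of $N^*$.

| Steps checked | Examples per skill |
|---|---|
| Final answer only | $\approx9.2\times10^{18}$ |
| Every 32nd step | $\approx4.3\times10^{9}$ |
| Every 16th step | $131{,}070$ |
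| Every 8th step | $1{,}020$ |
| Every step | $32$ |

**Identification is not enough.** In every row, the single example $x=w$ determines the skill. Under outcome rewards, however, a short fingerprint of $w$ fits the lesson and is cheaper to store. Doubling the data raises the cost of this fingerprint by about one bit.

**The gain differs from credit assignment.** The learner earns full reward in every row. Parity, the usual example of difficult credit assignment, has $N^*\le n$ under outcome rewards, because $n$ queries identify it. The exponential gain arises when final answers conceal the mechanism from experiments.

**Blind stretches set the cost.** In the matching task, the threshold is exponential in the longest unchecked stretch. Combining verifiers helps to the extent that each interrupts the others' long stretches. For this task, that gives a quantitative form of the "orthogonal failure modes" suggested by Chen et al. (2026).

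## 6 Conclusion

For simplicity-biased learners trained on many skills, removing shortcuts has an exact price per skill. The price depends on the skill distribution and on what the reward verifies, and it is shared by quite different learners. It lies within a description-length factor of the cost of discovering a skill by intervention. Curation therefore cannot overcome exponential black-box hardness, whereas process supervision can remove that hardness by changing what each experiment reveals.

## Limitations

**Idealized optimization.** The results concern near-global minimizers and equilibrium samples. They do not describe finite-time gradient descent, and we report no experiments.

**The many-skill limit.** The threshold is an amortized cost. We give no useful convergence rate in $m$, and our proofs may require $m$ to be exponential or larger in the prompt length. The width used to verify Assumption 2 is also very large.

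**Task model.** Skills are independent, rewards are noiseless, and each prompt has one correct verified value. The OOD risk takes the worst case over shifts, so accuracy on one known test distribution can be much cheaper. For compressing learners, Theorem 2(2) requires independent curation. Theorems 1 and 3 have no such restriction.

## Appendix A: Networks That Satisfy the Assumptions

### A.1 Minimum-Norm Ternary Networks

Consider acyclic ReLU networks with weights in $\{-1,0,1\}$. The inputs are the bits of $i-1$, the bits of $x$, and the constant 1. Identify $\mathcal Y$ with $\{0,\dots,|\mathcal Y|-1\}$. The output is the value of the last unit, truncated to this range. The squared weight norm is the number $W$ of nonzero weights. Let $\ell_m(g)$ be $\log m$ times the least $W$ needed to compute $g$.

**Proof of (C1).** Delete units with no incoming weights, and list the remaining weights by target in topological order. Each is specified by its source, its sign, and whether it is the last weight of its target. With $n_0=O(\log m)$ inputs, at most $2(4(W+n_0))^W$ functions use at most $W$ weights. For $W\le cm/\log m$ and large $m$, this is at most $2^{cm+1}$.

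**Proof of (C2).** We combine the circuit construction of Lupanov (1958) with the parsing of Tunstall (1967). Fix $t$, $\pi$ and $\varepsilon\in(0,1)$. Let $s$ be a power of two between $\log^3m$ and $2\log^3m$. Arrange the skills in rows of length $s$, padding the last row. The high bits of $i-1$ give the row, and the low bits give the column. Let $M=O(m)$ be the sum of $\log(1/\pi)$ over all blocks. Padding changes $M$ by $O(s)$.

A *phrase* is a string of blocks whose product probability under $\pi$ is at least $m^{-(1-\varepsilon)}$. Phrases have length $O(\log m)$, and there are $O(m^{1-\varepsilon}\log m)$ of them. For large $m$, every single block is a phrase.

Parse each row greedily into longest phrases. Every phrase except the last in its row contributes at least $(1-\varepsilon)\log m-O(1)$ to $M$. The parse therefore uses at most
$$\frac{M}{(1-\varepsilon)\log m-O(1)}+\lceil m/s\rceil$$
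phrases. Now build the following units.

1. For each column $c$, prompt $x$ and value $y$, a unit outputs $y$ when the input has that column and prompt, and zero otherwise. An equality test is $\mathrm{ReLU}(1-\text{Hamming distance})$, and constant multiples are sums of copies. These units use $O(s\log s)$ weights.
2. For each phrase and starting column, a unit sums the appropriate units from item 1. It outputs the phrase's value when the phrase covers the input column, and zero otherwise. These units use $O(s\,m^{1-\varepsilon}\log^2m)$ weights.
3. For each row, a unit sums the phrase units of its parse and subtracts $|\mathcal Y|$ times the Hamming distance between its row index and the input's. It vanishes on every other row. It uses one weight per phrase and $O(\log m)$ further weights.
4. The output sums the row units.

The total satisfies $W\log m\le M/(1-\varepsilon)+o(m)$. Since $M=O(m)$ and $\varepsilon$ was arbitrary, (C2) follows.

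### A.2 Gaussian Networks

Take one hidden layer with $3|\mathcal X||\mathcal G|$ ReLU units. Its inputs are a Gaussian embedding and a one-hot prompt. The output is the value with the largest logit, and all weights and biases are independent Gaussians.

Fix a distribution $\nu$ on $\mathcal G$ and $\varepsilon>0$. Choose disjoint bounded intervals $I_g$ of Gaussian measure at least $\nu(g)-\varepsilon$. For each pair $(g,x)$, use three units to form a tent function of the first embedding coordinate, supported on $I_g$. Large negative weights switch these units off at other prompts, throughout the union of the intervals. Send the tent to logit $g(x)$.

When the coordinate lies in the interior of $I_g$, the network implements $g$ with strict margins. By Fatou's lemma, all sufficiently close weights $\phi$ satisfy $\nu_\phi(g)\ge\nu(g)-2\varepsilon$ for every $g$. These weights have positive Gaussian probability, which proves the support condition in Assumption 2.

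## Appendix B: The Factor in Theorem 2 Is Nearly Optimal

This example adapts the pointer functions of Göös et al. (2015) and Ambainis et al. (2017). The prompts are the cells of a $u\times u$ grid, with $u\ge2$. A skill has one uniformly random marked cell in each column and an independent, uniformly random special column. Unmarked cells have value 0, and ordinary marks have value 1. The mark in the special column has the full description of the skill as its value. Thus $|\mathcal H|=u^{u+1}$.

Let the lesson contain the special column and all other marks. Distinct skills with the same special column disagree within that column. If their special columns differ, one lesson contains a 1 in a column that the other shows in full without a 1. The lessons therefore contradict one another, and $N^*\le2u-1$.

Now run any deterministic strategy for at most $u^2/32$ distinct queries on the grid with the special mark replaced by 1. This run is independent of which column is special. At most $u/16$ columns receive more than $u/2$ queries. A query in a column with at most $u/2$ earlier queries finds a mark with probability at most $2/u$. The expected number of marks found is therefore at most $u/8$.

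The true run coincides with this run unless the special mark is found, which has probability at most $1/8$. Otherwise, determining the special column requires finding all $u-1$ other marks. By Markov's inequality, this has probability at most $1/4$. Hence $Q=\Omega(u^2)$, and
$$\frac{Q}{N^*}=\Omega\!\left(\frac{\ln|\mathcal H|}{\ln\ln|\mathcal H|}\right).$$
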